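\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Ex}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}

\title{Convergence analysis of Gibbs samplers for Bayesian linear mixed
models under arbitrary blocking}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abrahamsen and Hobert [\emph{Bernoulli} \textbf{23} (2017) 459--478] gave
sufficient conditions for geometric ergodicity of the Gibbs sampler for a
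Bayesian linear mixed model with unrestricted $X$. Their sampler draws all
fixed and random effects jointly, which is expensive in large models. We let
the effects be updated in arbitrary blocks, which may overlap and may come from
different linear parameterizations. For every such sampler, and every
conditionally conjugate prior that gives a proper posterior, we obtain a
necessary and sufficient condition for geometric ergodicity. It involves only
matrix ranks and shape parameters, and it always holds for the joint update.
When it fails, we bound the total variation distance to the posterior from above
and below. The bounds give the exact polynomial exponent for a large class of
samplers, including the single-site and factor-by-factor samplers under every
proper prior and every design. For example, under a proper prior, neither of
these two samplers is ever geometrically ergodic in a model with two crossed
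random factors.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the linear mixed model with $r$ random factors,
\[
Y=X\beta+\sum_{i=1}^r Z_iu_i+e .
\]
Here $Y\in\RR^N$ is observed, the known matrices $X$ and $Z_i$ have $p$ and
$q_i$ columns, and the vectors $e\sim\mathrm N_N(0,\lambda_0^{-1}I)$ and
$u_i\sim\mathrm N_{q_i}(0,\lambda_i^{-1}I)$ are independent. Put
$q=\sum_iq_i$, $Z=(Z_1\ \cdots\ Z_r)$ and $W=(X\ Z)$. Stack the $u_i$ into $u$,
and write $\theta=(\beta^T\ u^T)^T$ and $\lambda=(\lambda_0,\dots,\lambda_r)$.
Nothing is assumed about the sizes or ranks of the matrices, so $p>N$ and $q>N$
are both allowed.

The conditionally conjugate priors for $(\beta,\lambda)$ have densities
proportional to
\begin{equation}\label{eq:prior}
\exp\Bigl\{-\tfrac12(\beta-\mu_\beta)^T\Omega(\beta-\mu_\beta)\Bigr\}
\prod_{j=0}^r\lambda_j^{a_j-1}e^{-b_j\lambda_j},
\end{equation}
where $\Omega$ is nonnegative definite and the $a_j$ and $b_j$ are real. This
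prior is proper when $\Omega$ is positive definite and all $a_j,b_j>0$. The
choice $\Omega=0$ gives a flat prior on $\beta$. Under the posterior $\pi$, the
vector $\theta$ is normal given $\lambda$, and the $\lambda_j$ are independent
gamma variables given $\theta$. The \emph{two-block} Gibbs sampler alternates
between these two distributions. In a large model the joint draw of $\theta$ is
costly, and it is often replaced by a sweep through smaller blocks, such as the
individual factors or the individual coordinates.

For any such sampler, with kernel $P$ and starting point $x=(\theta,\lambda)$,
let
\[
\Delta_n(x)=\sup_A|P^n(x,A)-\pi(A)| .
\]
The sampler is \emph{geometrically ergodic} if
$\Delta_n(x)\le C_x\varrho^n$ for some $\varrho<1$ and some finite constants
$C_x$. This property gives a central limit theorem for every function with a
finite posterior moment of order greater than two, and so it is the usual
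justification for Monte Carlo standard errors \cite{jones}.

The existing theory for general designs concerns the joint update of $\theta$.
Rom\'an and Hobert \cite{rh12,rh15} treated flat and proper priors on $\beta$
when $X$ has full column rank. Abrahamsen and Hobert \cite{ah} (hereafter A\&H)
removed the assumption on $X$. Their Proposition~1 requires an inequality among
ratios of gamma functions. For proper priors it yields geometric ergodicity when
\begin{equation}\label{eq:ah}
a_0>\tfrac12\bigl(\rank(Z)-N+2\bigr)\quad\text{and}\quad
\min_{1\le i\le r}\bigl(a_i+\tfrac{q_i}2\bigr)>\tfrac12\bigl(q-\rank(Z)\bigr)+1 .
\end{equation}
Recently, de la Cruz and Humeniy \cite{dh} weakened the second condition and
allowed heavy-tailed random effects, again with a joint update of $\theta$. For
finer blocks, Hobert and Geyer \cite{hg} gave sufficient conditions in the
one-way model with proper priors. When $\lambda$ is known, every blocking is
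geometrically ergodic, and the rates are well studied \cite{rs,prz}. When
$\lambda$ is unknown, we are not aware of a criterion for general designs and
general blocks.

This paper gives such a criterion. It is necessary and sufficient, and it covers
every prior \eqref{eq:prior} with a proper posterior. It appears as
Proposition~\ref{prop:main} in Section~\ref{sec:ana}. Here we describe the most
common case, in which $\Omega$ is positive definite and the coordinates of
$\theta$ are partitioned into $m$ blocks. We call this a \emph{partition
sampler}. For $S\subseteq\{1,\dots,r\}$, let $Z_S$ consist of the matrices $Z_i$
with $i\in S$. Let $Z_{S,k}$ consist of the columns of $Z_S$ whose coefficients
lie in block $k$, and write $Z_{(k)}$ for $Z_{\{1,\dots,r\},k}$. An empty matrix
has rank zero.

\begin{corollary}\label{cor:ge}
Suppose that the posterior is proper. A partition sampler is geometrically
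ergodic if
\begin{equation}\label{eq:rank}
\rank(Z)=\sum_{k=1}^m\rank(Z_{(k)}).
\end{equation}
If $a_0\ge\frac12(\rank(Z)-N)$, as is true of every proper prior, then
\eqref{eq:rank} is also necessary.
\end{corollary}

Condition \eqref{eq:rank} holds whenever $u$ lies in a single block. Thus the
conclusion of A\&H needs no hypothesis beyond posterior propriety, and it
survives if the $p$ regression coefficients are updated one at a time. If $Z$
has full column rank, every partition works. Otherwise, dividing $u$ can destroy
geometric ergodicity, and the next result gives the rate that replaces it. Call
$S\subseteq\{1,\dots,r\}$ \emph{split} if $\rank(Z_S)<\sum_k\rank(Z_{S,k})$, and
define
\begin{equation}\label{eq:vartheta}
\vartheta=\min_{S\text{ split}}\
\frac{\sum_{i\in S}a_i+\frac12\rank(Z_S)}
{\min\bigl\{1,\ a_0+\frac12(N-\rank(Z_S))\bigr\}} .
\end{equation}

\begin{corollary}\label{cor:poly}
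Suppose that the posterior is proper and that a partition sampler violates
\eqref{eq:rank}. Then $\Delta_n(x)=n^{-\vartheta+o(1)}$ for every $x$, provided
that at least one of the following holds:
\begin{enumerate}
\item $a_0\ge\frac12(\rank(Z)-N+2)$;
\item the prior is proper, and no block contains random effects from two
different factors.
\end{enumerate}
\end{corollary}

For example, take two crossed factors in a connected design, so that
$\rank(Z)=q_1+q_2-1$, and suppose that $N>q_1+q_2$. Under any proper prior, the
single-site sampler and the sampler with blocks $\beta,u_1,u_2$ both have
exponent $a_1+a_2+\frac12(q_1+q_2-1)$. Next take Bayesian ridge regression, with
$r=1$, $\rank(Z)=N<q$ and no zero column in $Z$. Under any proper prior, the
single-site sampler has exponent $(a_1+N/2)/\min\{1,a_0\}$. The change of regime
at $a_0=1$ occurs exactly at the first threshold in \eqref{eq:ah}.

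The slow convergence is caused by a linear function of $\theta$ that has heavy
posterior tails but moves in small steps. The closest precedent is the work of
Papaspiliopoulos and Roberts \cite{pr}. They showed that random walk behavior in
the tails can prevent geometric ergodicity of Gibbs samplers for hierarchical
location models with heavy-tailed errors. Jarner and Roberts \cite{jr} found the
polynomial rates of random walk algorithms with heavy-tailed targets, and Mak
and Hobert \cite{mh} gave an example in which one blocking is geometrically
ergodic and another is not. Our proofs use no drift function. They rest on weak
Poincar\'e inequalities \cite{rw,alpw}, which we establish by a path argument in
the spirit of \cite{ds}.

Section~\ref{sec:sampler} defines the samplers, and Section~\ref{sec:ana}
contains the convergence analysis. Section~\ref{sec:dis} discusses hierarchical
centering and the limits of the results. The technical proofs are in the
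Appendix.

\section{The block Gibbs samplers}\label{sec:sampler}

Let $y$ be the observed data, $d=p+q$, $\cI=\{0,1,\dots,r\}$ and $q_0=N$. Put
$\alpha_j=a_j+q_j/2$ and $\alpha(S)=\sum_{j\in S}\alpha_j$. Define
\begin{gather*}
s_*(\theta)=\tfrac12(\beta-\mu_\beta)^T\Omega(\beta-\mu_\beta),\qquad
s_0(\theta)=b_0+\tfrac12|y-W\theta|^2,\\
s_i(\theta)=b_i+\tfrac12|u_i|^2\quad(1\le i\le r),
\end{gather*}
where $|\cdot|$ is the Euclidean norm. The associated linear maps are
$L_*\theta=\Omega^{1/2}\beta$, $L_0\theta=W\theta$ and $L_i\theta=u_i$. The
posterior density and its $\theta$-marginal are
\begin{equation}\label{eq:post}
\pi(\theta,\lambda)\propto e^{-s_*(\theta)}\prod_{j\in\cI}
\lambda_j^{\alpha_j-1}e^{-\lambda_js_j(\theta)},\qquad
\pi(\theta)\propto e^{-s_*(\theta)}\prod_{j\in\cI}s_j(\theta)^{-\alpha_j}.
\end{equation}
\emph{From now on the posterior is assumed to be proper.}
Remark~\ref{rem:proper} in the Appendix gives a finite test for this.

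Given $\theta$, the $\lambda_j$ are independent
$\operatorname{Gamma}(\alpha_j,s_j(\theta))$ variables. Given $\lambda$, the
vector $\theta$ is normal with precision matrix
$\Omega_\lambda=L_*^TL_*+\sum_j\lambda_jL_j^TL_j$. Denote its mean by
$\mu_\lambda$.

A \emph{blocking} is a list of nonzero linear subspaces $E_1,\dots,E_m$ whose
sum is $\RR^d$. To \emph{update block $k$} is to redraw $\theta$ from
$\pi(\cdot\mid\lambda)$ conditioned on the affine space $\theta+E_k$. Explicitly,
if the columns of $A_k$ form a basis of $E_k$, then $\theta$ is replaced by
$\theta+A_k\zeta$, where
\[
\zeta\sim\mathrm N\Bigl((A_k^T\Omega_\lambda A_k)^{-1}A_k^T\Omega_\lambda
(\mu_\lambda-\theta),\ (A_k^T\Omega_\lambda A_k)^{-1}\Bigr).
\]
One iteration updates blocks $1,\dots,m$ in order and then draws $\lambda$ given
$\theta$. This defines a Markov chain $\{(\theta^{(n)},\lambda^{(n)})\}_{n\ge0}$,
which may start anywhere in $\RR^d\times(0,\infty)^{r+1}$. The two-block sampler
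has $m=1$, and partition samplers use complementary coordinate subspaces. Other
subspaces give overlapping blocks and linear reparameterizations.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product
of $L^2(\pi)$, and let $\osc(f)=\sup f-\inf f$. The update of block $k$ acts on
$L^2(\pi)$ as an orthogonal projection $P_k$. So does the update of $\lambda$,
which is $P_0=\Ex[\,\cdot\mid\theta]$. Thus $P=P_1\cdots P_mP_0$. We study $P$
through the quadratic form
\[
D(f)=\sum_{k=0}^m\|f-P_kf\|^2 .
\]
The letters $c$ and $C$ denote positive finite constants that may change from
line to line. They may depend on the model, the data and the blocking, but not
on $f$, $\theta$, $n$ or $t$.

\section{Convergence analysis of the block Gibbs samplers}\label{sec:ana}

The main result needs a few definitions. For $S\subseteq\cI$, let
\[
K_S=\ker L_*\cap\bigcap_{j\in\cI\setminus S}\ker L_j,\qquad
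G_S=\sum_{k=1}^m(K_S\cap E_k),\qquad
\kappa(S)=\alpha(S)-\tfrac12\dim K_S .
\]
Informally, $K_S$ is the space in which $\theta$ spreads out when the variances
indexed by $S$ are large. Its subspace $G_S$ is the part that the blocks can
traverse in large steps, and $\kappa(S)$ is the posterior tail exponent of this
regime.

Call $R\subseteq\cI$ \emph{closed} if $\kappa(R')\ge\kappa(R)$ whenever
$R\subseteq R'\subseteq\cI$. An \emph{obstruction} is a closed set $R$ with
$G_R\ne K_R$. For an obstruction $R$, put
\[
\tau_R=\min\{\kappa(S):S\subseteq R,\ K_S\not\subseteq G_R\},\qquad
\gamma_R=\min\Bigl\{1,\ \min_{R'\supsetneq R}\bigl[\kappa(R')-\kappa(R)\bigr]\Bigr\},
\]
with $\gamma_{\cI}=1$. Finally, let $\tau$ be the smallest value of $\kappa(R)$
over all obstructions.

\begin{proposition}\label{prop:main}
Suppose that the posterior is proper, and consider any blocking. The sampler is
geometrically ergodic if and only if there is no obstruction. If there is an
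obstruction, then $\tau>0$ and, for every $x$, we have
$n^{-1}\log\Delta_n(x)\to0$ and
\begin{equation}\label{eq:main}
-\min_R\frac{\tau_R}{\gamma_R}\le\liminf_{n\to\infty}\frac{\log\Delta_n(x)}{\log n}
\le\limsup_{n\to\infty}\frac{\log\Delta_n(x)}{\log n}\le-\tau .
\end{equation}
The minimum is over all obstructions, and $\tau_R/0=\infty$.
\end{proposition}

\begin{remark}
If $m=1$, then $G_S=K_S$ for all $S$ and there is no obstruction. The hypotheses
of A\&H's Proposition~1 imply posterior propriety, so that result is contained
in this special case, as are the geometric ergodicity results of
\cite{rh12,rh15}.
\end{remark}

Since $\tau_R\le\kappa(R)$, the two ends of \eqref{eq:main} agree if some
obstruction with $\kappa(R)=\tau$ has $\gamma_R=1$. Otherwise the chain can be
faster than $n^{-\tau}$, because brief excursions of the variances outside $R$
allow long jumps. The following result accounts for this effect exactly in the
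standard samplers. It is proved in Appendix~\ref{app:exact} by refining the
proof of Proposition~\ref{prop:main}.

\begin{proposition}\label{prop:exact}
Suppose that the prior is proper and that a partition sampler violates
\eqref{eq:rank}. Then $\Delta_n(x)\le n^{-\vartheta+o(1)}$ for every $x$. If no
block contains random effects from two different factors, then also
$\Delta_n(x)\ge n^{-\vartheta+o(1)}$.
\end{proposition}

We first derive the two corollaries.

\begin{proof}[Proof of Corollary~\ref{cor:ge}]
Since $\Omega$ is positive definite, every vector in $K_S$ has $\beta=0$. If
$0\in S$, then $K_S$ is a coordinate subspace, so $G_S=K_S$. If $0\notin S$,
then $K_S$ is a copy of $\ker Z_S$, and $G_S$ is a copy of
$\bigoplus_k\ker Z_{S,k}$. Comparing dimensions shows that $G_S\neq K_S$ exactly
when $S$ is split. For $0\notin S$ we also have
\begin{equation}\label{eq:kappapart}
\kappa(S)=\sum_{i\in S}a_i+\tfrac12\rank(Z_S),\qquad
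\kappa(S\cup\{0\})-\kappa(S)=a_0+\tfrac12\bigl(N-\rank(Z_S)\bigr).
\end{equation}
Let $R=\{1,\dots,r\}$. The block components of a vector supported on the factors
in $S$ are supported on the same factors. Hence $G_S=K_S\cap G_{S'}$ for
$S\subseteq S'\subseteq R$, and every superset within $R$ of a split set is
split. If \eqref{eq:rank} holds, then $R$ is not split, so no set is split and
there is no obstruction. If \eqref{eq:rank} fails and
$a_0\ge\frac12(\rank(Z)-N)$, then $R$ is closed by \eqref{eq:kappapart}, so it is
an obstruction.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Under the first condition, $R=\{1,\dots,r\}$ is an obstruction with
$\gamma_R=1$, and all denominators in \eqref{eq:vartheta} equal one. Since
$G_S=K_S\cap G_R$ for $S\subseteq R$, we get $\tau_R=\vartheta$. Every
obstruction is split, so $\tau\ge\vartheta$, and \eqref{eq:main} gives the
result. Under the second condition, apply Proposition~\ref{prop:exact}.
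\end{proof}

The proof of Proposition~\ref{prop:main} uses four lemmas, all established in
the Appendix. Define
\[
S_z(\theta)=\{j\in\cI:s_j(\theta)>e^z\},\qquad
H(\theta)=\tfrac12s_*(\theta)+\int_0^\infty\kappa(S_z(\theta))\,dz .
\]
The first lemma describes the tails of the posterior.

\begin{lemma}\label{lem:tail}
We have $\kappa(\emptyset)=0$, and $\kappa(S)>0$ for $S\ne\emptyset$. Moreover,
$\pi(H\ge a)\le C(1+a)^{r+1}e^{-a}$ for all $a\ge0$.
\end{lemma}

For $t\ge1$, let $\Theta_t$ be the set of $\theta$ for which
$\{z>0:S_z(\theta)\text{ is an obstruction}\}$ has Lebesgue measure at most
$\log t$. The second lemma is the main estimate.

\begin{lemma}\label{lem:wpi}
For every $t\ge1$ and every bounded Borel function $f$ of $\theta$,
\[
\Var_\pi(f)\le Ct\,D(f)+C\,\pi(\Theta_t^c)\osc(f)^2 .
\]
\end{lemma}

The third lemma constructs functions that change slowly along the chain.

\begin{lemma}\label{lem:test}
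Let $R\subseteq\cI$, and let $\ell_1,\dots,\ell_g$ be linear functionals that
vanish on $G_R$. Let $\cF$ be the family of sets $S\subseteq\cI$ such that no
$\ell_i$ vanishes identically on $K_{S\cap R}$. Suppose that $S_\circ\in\cF$,
$S_\circ\subseteq R$ and $\gamma\in[0,1]$ satisfy
\begin{equation}\label{eq:margin}
\kappa(S)\ge\kappa(S_\circ)+\gamma\,\one\{S\not\subseteq R\}
\qquad\text{for all }S\in\cF .
\end{equation}
Then, for large $t$, there are functions $f_t:\RR^d\to[0,1]$ that vanish where
$|\ell_1(\theta)|\le\sqrt t$ and satisfy $\|f_t\|^2\ge ct^{-\kappa(S_\circ)}$ and
\[
\frac{D(f_t)}{\|f_t\|^2}=
\begin{cases}
o(t^{-\xi})\ \text{ for every }\xi\in(0,\gamma),&\text{if }\gamma>0,\\
o\bigl((\log t)^{-5/4}\bigr),&\text{if }\gamma=0.
\end{cases}
\]
\end{lemma}

The last lemma converts bounds on $D$ into bounds on $\Delta_n(x)$.

\begin{lemma}\label{lem:tv}
For every starting point $x$, the vector $\theta^{(1)}$ is normal, and there is
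a finite $C_x$ with the following properties.
\begin{enumerate}
\item[(a)] If $t\ge1$, $\varepsilon\ge0$ and
$\Var_\pi(f)\le tD(f)+\varepsilon\osc(f)^2$ for all bounded $f(\theta)$, then
$\Delta_n(x)\le C_x(e^{-cn/t}+\varepsilon)$, where $c$ depends only on $m$.
\item[(b)] If $f:\RR^d\to[0,1]$, then
$\Delta_{n+1}(x)\ge\|f\|^2-2\Ex_x[f(\theta^{(1)})^2]-C_x\,nD(f)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
If there is no obstruction, then $\Theta_1=\RR^d$. Lemma~\ref{lem:wpi} gives
$\Var_\pi(f)\le CD(f)$, and Lemma~\ref{lem:tv}(a) with $\varepsilon=0$ gives
geometric ergodicity.

Now suppose that there is an obstruction. Obstructions are nonempty because
$K_\emptyset=\{0\}$, so $\tau>0$ by Lemma~\ref{lem:tail}. Outside $\Theta_t$ we
have $H>\tau\log t$. Lemmas~\ref{lem:tail}, \ref{lem:wpi} and \ref{lem:tv}(a)
therefore give, for all $t\ge1$,
\[
\Delta_n(x)\le C_x\bigl\{e^{-cn/t}+C(1+\log t)^{r+1}t^{-\tau}\bigr\}.
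\]
Taking $t=n/(\log n)^2$ proves the upper bound in \eqref{eq:main}.

For the lower bound, first consider any situation in which Lemma~\ref{lem:test}
applies. Since $\theta^{(1)}$ is normal, $\Ex_x[f_t(\theta^{(1)})^2]$ is
exponentially small in $t$. Take $t=n^{1/\xi}$ if $\gamma>0$, and
$\log t=n^{4/5}$ if $\gamma=0$. In both cases $nD(f_t)=o(\|f_t\|^2)$. By
Lemma~\ref{lem:tv}(b), for all large $n$,
\begin{equation}\label{eq:lower}
\Delta_{n+1}(x)\ge
\begin{cases}
c\,n^{-\kappa(S_\circ)/\xi},&\text{if }0<\xi<\gamma,\\
c\exp\{-\kappa(S_\circ)n^{4/5}\},&\text{if }\gamma=0.
\end{cases}
\end{equation}

It remains to verify the hypothesis of Lemma~\ref{lem:test}. Since
$K_{S\cap R}=K_S\cap K_R$ and $K_{S\cup R}\supseteq K_S+K_R$, the function
$\kappa$ is submodular:
\begin{equation}\label{eq:submod}
\kappa(S\cap R)+\kappa(S\cup R)\le\kappa(S)+\kappa(R)
\qquad(S,R\subseteq\cI).
\end{equation}
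Let $R$ be an obstruction, and let $S_\circ$ attain the minimum that defines
$\tau_R$. Choose a single functional $\ell_1$ that vanishes on $G_R$ but not on
$K_{S_\circ}$. If $S\in\cF$, then $K_{S\cap R}\not\subseteq G_R$, so
$\kappa(S\cap R)\ge\tau_R$. By \eqref{eq:submod},
\[
\kappa(S)\ge\kappa(S\cap R)+\kappa(S\cup R)-\kappa(R)
\ge\tau_R+\gamma_R\one\{S\not\subseteq R\}.
\]
Thus \eqref{eq:lower} holds with $\kappa(S_\circ)=\tau_R$ and $\gamma=\gamma_R$.
In either case $n^{-1}\log\Delta_n(x)\to0$, which excludes geometric ergodicity.
When $\gamma_R>0$, letting $\xi\uparrow\gamma_R$ gives the lower bound in
\eqref{eq:main}.
\end{proof}

\section{Discussion}\label{sec:dis}

Proposition~\ref{prop:main} also compares parameterizations. Consider the
one-way model with $q$ nonempty groups and a flat prior on the intercept
$\beta$, and assume that the posterior is proper. The space $K_{\{0\}}$ is
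spanned by $(1,0,\dots,0)^T$, the space $K_{\{1\}}$ is spanned by
$(1,-1,\dots,-1)^T$, and $K_{\cI}=\RR^d$. Hence
\[
\kappa(\{0\})=a_0+\tfrac{N-1}2,\qquad
\kappa(\{1\})=a_1+\tfrac{q-1}2,\qquad
\kappa(\cI)=a_0+a_1+\tfrac{N-1}2 .
\]
Let one block update $u$ given $\beta$. The \emph{centered} sampler then updates
$\beta$ with the group means held fixed, so its second block is $K_{\{1\}}$. The
only possible obstruction is $\{0\}$, and this sampler is geometrically ergodic
if and only if $a_1<0$. In particular, it fails to be geometrically ergodic for
every proper prior on $\lambda_1$.

The \emph{non-centered} sampler updates $\beta$ with $u$ held fixed, so its
second block is $K_{\{0\}}$. It is geometrically ergodic if and only if
$a_0+(N-q)/2<0$. If $a_0+(N-q)/2\ge1$, its exact exponent is $a_1+(q-1)/2$. Take
the standard diffuse prior, which has $a_0=b_0=b_1=0$ and $a_1=-1/2$, and let
$N\ge q+2$. Then the centered sampler is geometrically ergodic, while the
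non-centered sampler has $\Delta_n(x)=n^{-(q-2)/2+o(1)}$. A sampler that uses
both updates of $\beta$ has no obstruction under any prior.

An obstruction does not exclude central limit theorems. The proof of
Lemma~\ref{lem:tv}(a) also bounds the strong mixing coefficients of the
stationary chain by $n^{-\tau+o(1)}$. Ibragimov's theorem (see \cite{jones})
gives a central limit theorem for a function with a finite moment of order
$2+\delta$ when these coefficients, raised to the power $\delta/(2+\delta)$, are
summable. For the stationary chain it therefore suffices that $\tau>1+2/\delta$.

Two limitations remain. First, although the criterion for geometric ergodicity
is complete, the exact subgeometric rate is not determined for every blocking.
It is left open when the ends of \eqref{eq:main} differ and
Proposition~\ref{prop:exact} does not close the gap. Second, the constants are
not explicit. The results describe the decay of $\Delta_n(x)$ for a fixed data
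set, and when $\tau$ is large the polynomial regime may be reached only at a very
small distance from the posterior.

\appendix

\section{Preliminary results}\label{app:prel}

We begin with the consequences of propriety. The integral of \eqref{eq:post}
over $\lambda_j$ must be finite for almost every $\theta$. So $\alpha_j>0$, and
$s_j>0$ almost everywhere. Each $s_j$ is therefore a nonnegative constant plus
$\frac12|L_j\theta-y_j|^2$ for some vector $y_j$. In particular, $s_j$ is convex,
and
\begin{equation}\label{eq:shift}
s_j(\theta+w)\le2s_j(\theta)+C|w|^2,\qquad
s_*(\theta+w)\le s_*(\theta)+C\sqrt{s_*(\theta)}\,|w|+C|w|^2 .
\end{equation}
A translation by $w\in K_S$ changes neither $s_*$ nor any $s_j$ with $j\notin S$.
Since $\pi(\theta)$ is invariant along $K_\emptyset$, we must have
$K_\emptyset=\{0\}$. Within unit distance of $K_S$ we have
$\pi(\theta)\ge c(1+|\theta|)^{-2\alpha(S)}$, so integrability forces
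$\kappa(S)>0$ for $S\neq\emptyset$.

For $T\subseteq\cI$, let $L_T$ be obtained by stacking the $L_j$ with $j\in T$,
and put
\[
\cA_T=\{\theta:s_j(\theta)=0\text{ for all }j\in T\},\qquad
\nu(T)=\tfrac12\rank(L_T)-\alpha(T).
\]
If $T$ and $\cA_T$ are nonempty, then $\cA_T$ is an affine space of codimension
$\rank(L_T)$. Near any of its points,
$\pi(\theta)\ge c\operatorname{dist}(\theta,\cA_T)^{-2\alpha(T)}$, so $\nu(T)>0$.
A nonnegative quadratic function attains its infimum. Hence there is
$\sigma_0\in(0,1)$ such that, for nonempty $T$,
\begin{equation}\label{eq:small}
\max_{j\in T}s_j(\theta)\le\sigma_0\ \text{ for some }\theta
\quad\Longrightarrow\quad\cA_T\ne\emptyset\ \text{ and }\ \nu(T)>0 .
\end{equation}

A linear map $A$ that vanishes on $K_S$ factors through $L_*$ and the $L_j$ with
$j\notin S$. It therefore satisfies
\begin{equation}\label{eq:LA}
|A\theta|^2\le C\Bigl(1+s_*(\theta)+\sum_{j\notin S}s_j(\theta)\Bigr).
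\end{equation}

We also need the following fact:
\begin{equation}\label{eq:closure}
\begin{gathered}
\text{if $S\subseteq R$, where $R$ is closed and $S$ is not, then}\\
\text{$\kappa(S')<\kappa(S)$ for some $S'$ with $S\subseteq S'\subseteq R$.}
\end{gathered}
\end{equation}
To see this, take $S''\supseteq S$ with $\kappa(S'')<\kappa(S)$ and put
$S'=S''\cap R$. By \eqref{eq:submod},
$\kappa(S')\le\kappa(S'')+\kappa(R)-\kappa(S''\cup R)\le\kappa(S'')$.

The next definition lets us compare the sampler with deterministic maps. Let
$U\subseteq\RR^d$ and $\Psi:U\to\RR^d$ be Borel. We say that $\Psi$ has
\emph{weights} $c_0,\dots,c_r>0$ and \emph{cost} at most $A$ on $U$ if there are
$c_*,J>0$ such that
\begin{gather*}
s_j(\Psi\theta)\le c_js_j(\theta)\quad\text{and}\quad
s_*(\Psi\theta)\le s_*(\theta)+\log c_*\qquad(\theta\in U,\ j\in\cI),\\
\int_U\varphi(\Psi\theta)\,d\theta\le\frac1J\int\varphi(\theta)\,d\theta
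\quad\text{for all Borel }\varphi\ge0,\qquad
\frac{c_*}J\prod_{j\in\cI}c_j^{\alpha_j}\le A .
\end{gather*}
For an invertible affine map we may take $J=|\det\Psi|$.

\begin{lemma}\label{lem:step}
Let $f$ be a bounded Borel function of $\theta$. If $\Psi$ has cost at most $A$
on $U$, then $\|(f\circ\Psi)\one_U\|^2\le A\|f\|^2$. Suppose also that $\Psi'$
has cost at most $A$ on $U$ with the same weights, and that $\Psi-\Psi'$ takes
values in a single block $E_k$. Then
\[
\|(f\circ\Psi-f\circ\Psi')\one_U\|^2\le4A\,D(f).
\]
\end{lemma}

\begin{proof}
Put $\lambda_j'=\lambda_j/c_j$, so that
$\lambda_js_j(\theta)\ge\lambda_j'\,s_j(\Psi\theta)$ on $U$. Changing variables
in \eqref{eq:post} gives, for every Borel $F$,
\[
\int_U\int F(\Psi\theta,\lambda')^2\,\pi(\theta,\lambda)\,d\lambda\,d\theta
\le A\|F\|^2 .
\]
The first claim is the case $F=f$. For the second, take $F=f-P_kf$. The function
$P_kf$ is invariant under translations of $\theta$ by elements of $E_k$, so
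\[
f(\Psi\theta)-f(\Psi'\theta)=F(\Psi\theta,\lambda')-F(\Psi'\theta,\lambda').
\]
Now apply the previous inequality to each term.
\end{proof}

We shall apply this lemma along chains of maps. Given an orthogonal projection
$\Pi$ on $\RR^d$ and a point $\theta^\circ$, let
\[
\Phi_\rho\theta=\theta+(\rho-1)\Pi(\theta-\theta^\circ),\qquad\rho>0 .
\]
Let $K$ be a subspace that contains the range of $\Pi$ and satisfies
$K=\sum_k(K\cap E_k)$. The choice $K=\RR^d$ is always allowed. Fix linear maps
$Q_k:K\to K\cap E_k$ whose sum is the identity on $K$. For a given $\rho$ and an
integer $n$, put $\rho_i=1+i(\rho-1)/n$ and
\begin{equation}\label{eq:chain}
\Psi_{i,k}\theta=\Phi_{\rho_i}\theta+\frac{\rho-1}n(Q_1+\dots+Q_k)
\Pi(\theta-\theta^\circ),\qquad0\le i<n,\quad0\le k\le m .
\end{equation}
Since $\Psi_{i,m}=\Phi_{\rho_{i+1}}$, these maps lead from the identity to
$\Phi_\rho$ in $mn$ steps, each of which lies in a single block. Also
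$\det\Phi_{\rho_i}\ge\min\{1,\rho\}^d$. So there is an $n_0$, depending on
$\rho$, such that $\det\Psi_{i,k}\ge\frac12\min\{1,\rho\}^d$ whenever $n\ge n_0$.
If all the maps \eqref{eq:chain} have common weights and cost at most $A$ on $U$,
then Lemma~\ref{lem:step} and the triangle inequality give
\begin{equation}\label{eq:chainbound}
\|(f-f\circ\Phi_\rho)\one_U\|^2\le4m^2n^2A\,D(f).
\end{equation}

\section{Proof of Lemma~\ref{lem:tail}}

The claims about $\kappa$ were proved in Appendix~\ref{app:prel}. For
$\omega\in\mathbb Z^{\cI}$, define
\begin{gather*}
\mathcal C_\omega=\{\theta:e^{\omega_j-1}<s_j(\theta)\le e^{\omega_j}
\text{ for all }j\in\cI\},\\
\hat\kappa(\omega)=\int_0^\infty\kappa(\{j:\omega_j>z\})\,dz,\qquad
T_z=\{j:\omega_j\le z\}.
\end{gather*}
The cells $\mathcal C_\omega$ cover almost all of $\RR^d$, and
$|H-s_*/2-\hat\kappa(\omega)|\le C$ on $\mathcal C_\omega$.

Assign level $\omega_j$ to each row of $L_j$ and level $0$ to each row of $L_*$.
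Go through the rows in order of increasing level, and keep each row that is
linearly independent of those already kept. Since $K_\emptyset=\{0\}$, we keep
$d$ rows. For $z>0$, exactly $\dim K_{\{j:\omega_j>z\}}$ of them have level above
$z$. For $z<0$, exactly $\rank(L_{T_z})$ have level at most $z$. The sum of their
levels is therefore
\[
\Sigma=\int_0^\infty\dim K_{\{j:\omega_j>z\}}\,dz
-\int_{-\infty}^0\rank(L_{T_z})\,dz .
\]
For an integer $l\ge1$, a row of level $z$ maps
$\mathcal C_\omega\cap\{s_*\le l\}$ into an interval of length
$C\sqrt l\,e^{z/2}$. So this set has volume at most $Cl^{d/2}e^{\Sigma/2}$. We
also have
\[
\sum_j\alpha_j\omega_j=\int_0^\infty\alpha(\{j:\omega_j>z\})\,dz
-\int_{-\infty}^0\alpha(T_z)\,dz .
\]
Using \eqref{eq:post} and summing over the shells $l-1\le s_*<l$, we obtain
\[
\int_{\mathcal C_\omega}e^{s_*/2}\,d\pi\le
C\exp\Bigl\{-\hat\kappa(\omega)-\int_{-\infty}^0\nu(T_z)\,dz\Bigr\}.
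\]
If $\mathcal C_\omega$ is nonempty, then \eqref{eq:small} shows that the last
integral is at least $c\max_j\omega_j^--C$. By Markov's inequality,
\[
\pi(\mathcal C_\omega\cap\{H\ge a\})\le
Ce^{-c\max_j\omega_j^-}\min\{e^{-\hat\kappa(\omega)},e^{-a}\}.
\]
The function $\hat\kappa$ depends only on the positive part $\omega^+$, and the
sum of the factors $e^{-c\max_j\omega_j^-}$ over all $\omega$ with a given
positive part is bounded. Since $\hat\kappa(\omega)\ge c\max_j\omega_j^+$, at
most $C(1+l)^{r+1}$ positive parts satisfy $\hat\kappa\le l$. Summing over
$\omega$ proves the lemma.\qed

\begin{remark}\label{rem:proper}
The same calculation applies to the unnormalized density. Hence the necessary
conditions of Appendix~\ref{app:prel} are also sufficient for propriety. They
are: every $\alpha_j>0$; every $s_j>0$ almost everywhere; $K_\emptyset=\{0\}$;
$\kappa(S)>0$ for $S\ne\emptyset$; and $\nu(T)>0$ whenever $T$ and $\cA_T$ are
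nonempty. See \cite{sth} for the classical propriety conditions. For example,
suppose that $\rank(X)=N$, $b_0=0$, $-N/2<a_0<0$, and the other priors are
proper. Then the posterior is proper although $\min_\theta s_0(\theta)=0$. This
case, which is natural when $p>N$, is excluded by A\&H and covered here.
\end{remark}

\section{Proof of Lemma~\ref{lem:wpi}}\label{app:wpi}

Fix $\eta>0$. We shall cover $\{\theta:\min_js_j(\theta)>0\}$ by a compact subset
$\Theta_\circ$ of positive volume and at most $n_*$ Borel sets $U$, where $n_*$
depends only on $d$ and $r$. Each $U$ will carry a map $\Phi$ such that
\begin{align}
\|(f\circ\Phi)\one_U\|&\le\eta\|f\|,\label{eq:gain}\\
\|(f-f\circ\Phi)\one_{U\cap\Theta_t}\|^2&\le Ct\,D(f).\label{eq:move}
\end{align}
The sets, the maps and $C$ may depend on $\eta$.

Let us check that this suffices. A translation by $v$, with
$|v|\le\operatorname{diam}\Theta_\circ$, is a composition of $m$ bounded
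translations within the blocks. The partial compositions have common weights and
bounded cost on $\Theta_\circ$, because the $s_j$ are bounded away from zero
there. Lemma~\ref{lem:step} gives
$\int_{\Theta_\circ}(f(\theta+v)-f(\theta))^2\,d\pi\le CD(f)$. Let $\bar f$ be
the Lebesgue average of $f$ over $\Theta_\circ$. Integrating over $v$ and using
Jensen's inequality, we get $\|(f-\bar f)\one_{\Theta_\circ}\|^2\le CD(f)$. Now
apply \eqref{eq:gain} and \eqref{eq:move} to $f-\bar f$, which gives
\begin{equation}\label{eq:absorb}
\|f-\bar f\|\le C\sqrt{tD(f)}+\osc(f)\,\pi(\Theta_t^c)^{1/2}
+n_*\eta\|f-\bar f\| .
\end{equation}
The lemma follows on taking $\eta=1/(2n_*)$.

To construct the cover, we separate scales by the pigeonhole principle. Let
$h_0=(r+2)^2$, and take thresholds $1<\Gamma_1<\dots<\Gamma_{h_0+1}$ with
$\Gamma_{h+1}\ge\Gamma_h^2$. For any $r+2$ positive numbers, there is a smallest
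$h\le h_0$ such that none of their ratios lies in $(\Gamma_h,\Gamma_{h+1}]$. The
numbers then fall into ordered \emph{clusters}. Two numbers in the same cluster
differ by a factor of at most $\Gamma_h$, and two in different clusters differ by
a factor of more than $\Gamma_{h+1}$.

There are three cases, whose constants are chosen in the order presented. By
Lemma~\ref{lem:step}, \eqref{eq:gain} holds as soon as $\Phi$ has cost at most
$\eta^2$.

\medskip\noindent\emph{Case 1: $\min_js_j(\theta)\le\delta/(1+s_*(\theta))$,
where $\delta=1/\Gamma_{h_0+1}$.}
Cluster the numbers $s_0(\theta),\dots,s_r(\theta)$ and $1/(1+s_*(\theta))$. The
last of these is not in the lowest cluster. Let $T\subseteq\cI$ index the lowest
cluster, let $\sigma=\max_{j\in T}s_j(\theta)$, and put $M^2=\Gamma_{h+1}$. We use
one set $U$ for each value of $(h,T)$. On $U$,
\[
M^2\sigma<s_j(\theta)\quad(j\notin T),\qquad M^2\sigma<1/(1+s_*(\theta)).
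\]
Take $\Gamma_1\ge1/\sigma_0$, so that \eqref{eq:small} applies to $T$. Fix
$\theta^\circ\in\cA_T$, let $\Pi$ project onto $(\ker L_T)^\perp$, and put
$\Phi=\Phi_M$. Then $|\Pi(\theta-\theta^\circ)|^2\le C\sigma$, and
$s_j(\Phi\theta)=M^2s_j(\theta)$ for $j\in T$. By \eqref{eq:shift}, we also have
$s_j(\Phi\theta)\le Cs_j(\theta)$ for $j\notin T$, and
$s_*(\Phi\theta)\le s_*(\theta)+C$. These constants do not depend on the
thresholds. As $\det\Phi=M^{\rank(L_T)}$, the cost is at most $CM^{-2\nu(T)}$.
This is at most $\eta^2$ if $\Gamma_1$ is large enough.

Fix such thresholds, and hence $\delta$. Use \eqref{eq:chain} with $K=\RR^d$ and
$n=n_0$. Each map moves $\theta$ by at most $C\sqrt\sigma$, where $C$ now depends
on the thresholds. Since every $s_j(\theta)\ge\sigma/\Gamma_h$, the maps have
common weights and bounded cost by \eqref{eq:shift}. So \eqref{eq:chainbound}
gives \eqref{eq:move} on all of $U$, with $t=1$.

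\medskip\noindent\emph{Case 2: $\min_js_j(\theta)>\delta/(1+s_*(\theta))$ and
$s_*(\theta)\ge B$, where $B\ge1$ is chosen below.}
Fix a basis of $\RR^d$ whose members each lie in some block. Since
$|\nabla s_*|^2\ge cs_*$, there is a vector $v$, equal to a basis vector or its
negative, with $v^T\nabla s_*(\theta)\le-c_1\sqrt{s_*(\theta)}$. Here $c_1>0$ is a
fixed constant. We use one set $U$ for each of the $2d$ choices of $v$. For a new
constant $M\ge1$, define
\[
\Phi\theta=\theta+M2^{-l}v\qquad\text{when }4^l\le s_*(\theta)<4^{l+1}.
\]
If $B$ is large relative to $M$, then expanding the quadratic $s_*$ gives
\[
4^{l-1}\le s_*(\Phi\theta)\le s_*(\theta)-c_1M/2 .
\]
So $\Phi$ is a piecewise translation that is at most two-to-one, and we may take
$J=1/2$. Since $4^{-l}\le8s_j(\theta)/\delta$, we have
$s_j(\Phi\theta)\le(CM^2/\delta)s_j(\theta)$. The cost is therefore at most
$2e^{-c_1M/2}(CM^2/\delta)^{\alpha(\cI)}$. Choose $M$ to make this at most
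$\eta^2$, and then choose $B$. The identity has finite cost with the same
weights, and $\Phi-\id$ takes values in one block. So Lemma~\ref{lem:step} gives
\eqref{eq:move} on all of $U$, with $t=1$.

\medskip\noindent\emph{Case 3: $s_*(\theta)<B$ and
$\min_js_j(\theta)>\delta/(1+B)$.}
This case contains all remaining points. Take a new sequence of thresholds with
$\Gamma_1\ge(1+B)/\delta$, and cluster the numbers
$1,s_0(\theta),\dots,s_r(\theta)$. The number $1$ lies in the lowest cluster. If
there is only one cluster, then every $s_j(\theta)\le\Gamma_{h_0}$. By
\eqref{eq:LA} with $S=\emptyset$, these points lie in a compact set on which all
$s_j$ are positive. We take this set, enlarged if necessary, as $\Theta_\circ$.

Otherwise, inspect the clusters from the lowest upward. For each one, let
$S\subseteq\cI$ index the strictly higher clusters, and let $R$ be the union of
$S$ and the indices in the cluster itself. Stop the first time that $S$ is empty
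or not closed. Then $R$ is closed, because it is either $\cI$ or the previous
$S$. Let $\sigma$ be the smallest number in the cluster where we stop, and put
$M^2=\Gamma_{h+1}$. We use one set $U$ for each value of $(h,S,R)$, and we take
$\theta^\circ=0$. In (a) and (b) below, $C$ does not depend on the new
thresholds.

(a) Suppose that $S$ is not closed. Choose $S'$ by \eqref{eq:closure}, let $\Pi$
project onto $K_{S'}\cap K_S^\perp$, and put $\Phi=\Phi_M$. By \eqref{eq:LA},
$|\Pi\theta|^2\le C\Gamma_h\sigma$. The map $\Phi$ changes only the $s_j$ with
$j\in S'$. We have $s_j(\theta)\ge\sigma$ for $j\in S'\setminus S$, and
$s_j(\theta)>M^2\sigma$ for $j\in S$. By \eqref{eq:shift}, we may use the weights
$C\Gamma_hM^2$ on $S'\setminus S$ and $C\Gamma_h$ on $S$. Since
$\det\Phi=M^{\dim K_{S'}-\dim K_S}$, the cost is at most
\[
(C\Gamma_h)^{\alpha(\cI)}M^{2(\kappa(S')-\kappa(S))}.
\]

(b) Suppose that $S$ is empty. Then $R$ indexes the highest cluster, which does
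not contain the number $1$. Let $\Pi$ project onto $K_R$, and put
$\Phi=\Phi_{1/M}$. By \eqref{eq:LA}, $|\Pi\theta|^2\le C\Gamma_h\sigma$ and
$|\theta-\Pi\theta|^2\le C\sigma/M^2$. For $j\in R$, it follows that
\[
s_j(\Phi\theta)\le C(1+|\Phi\theta|^2)\le C\Gamma_hM^{-2}s_j(\theta).
\]
The other $s_j$ and $s_*$ are unchanged. Since $\det\Phi=M^{-\dim K_R}$, the cost
is at most $(C\Gamma_h)^{\alpha(\cI)}M^{-2\kappa(R)}$.

In both (a) and (b), the exponent of $M$ is negative. Choosing each
$\Gamma_{h+1}$ large enough relative to $\Gamma_h$ therefore gives
\eqref{eq:gain}. Fix these thresholds, and allow constants to depend on them.

It remains to prove \eqref{eq:move}. In both (a) and (b), the range of $\Pi$ lies
in $K_R$ and $|\Pi\theta|^2\le C\sigma$. By the stopping rule, $S_z(\theta)$ is
closed for every $z\in(0,\log\sigma)$ such that $e^z$ falls in a gap between
clusters. The remaining $z$ in this interval have measure at most
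$C_1=(r+2)\log\Gamma_{h_0}$. If $\theta\in\Theta_t$, then any subinterval of
$(0,\log\sigma)$ of length $\log t+C_1+1$ contains a $z$ for which $S_z(\theta)$
is closed and is not an obstruction. Applying this to the subinterval that ends
at $\log\sigma$, we see that every $\theta\in U\cap\Theta_t$ satisfies one of the
following:
\begin{enumerate}
\item[(i)] $\sigma\le Ct$;
\item[(ii)] there is $R'\supseteq R$ such that $G_{R'}=K_{R'}$, and
$s_j(\theta)\ge\sigma/(Ct)$ for all $j\in R'$.
\end{enumerate}
Divide $U\cap\Theta_t$ into at most $2^{r+1}+1$ parts accordingly. Use
\eqref{eq:chain} with $n=\lceil n_0\sqrt t\,\rceil$, taking $K=\RR^d$ in (i) and
$K=K_{R'}$ in (ii). Each map in the chain sends $\theta$ to
$\Phi_{\rho_i}\theta+w$, where $w\in K$ and $|w|^2\le C\sigma/t$. We have
$s_*(\Phi_{\rho_i}\theta)=s_*(\theta)$ and, by convexity,
$s_j(\Phi_{\rho_i}\theta)\le Cs_j(\theta)$.

In (i), $w$ is bounded, $s_*(\theta)<B$, and the $s_j(\theta)$ are bounded below.
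In (ii), $w$ changes only the $s_j$ with $j\in R'$, and for these
$|w|^2\le Cs_j(\theta)$. In either event, \eqref{eq:shift} shows that the maps
have common weights and cost bounded uniformly in $t$. Hence
\eqref{eq:chainbound} gives \eqref{eq:move}.\qed

\section{Proof of Lemma~\ref{lem:test}}

Write $\kappa_\circ=\kappa(S_\circ)$ and $L=\log t$, and let
\[
V(\theta)=1+s_*(\theta)+\sum_{j\notin R}s_j(\theta).
\]
By \eqref{eq:LA} applied to $S\cap R$, there is a $C_0\ge1$ such that
\begin{equation}\label{eq:notF}
\min_i|\ell_i(\theta)|\le C_0\Bigl(\sqrt{V(\theta)}
+\max_{j\notin S}\sqrt{s_j(\theta)}\Bigr)\qquad\text{for every }S\notin\cF,
\end{equation}
where an empty maximum is zero. Define
\[
h=\min_i|\ell_i|-C_0\sqrt V,\qquad
f_t=\min\bigl\{1,(h/\sqrt t-1)_+\bigr\}\,V^{-\varepsilon},
\]
with $\varepsilon=0$ if $\gamma>0$, and $\varepsilon=L^{-3/4}$ if $\gamma=0$.
Then $f_t$ vanishes outside $A_t=\{h>\sqrt t\}$, and hence wherever
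$|\ell_1|\le\sqrt t$.

\medskip\noindent\emph{The norm of $f_t$.}
No $\ell_i$ vanishes identically on $K_{S_\circ}$, so there is a ball $\mathcal B$
in $K_{S_\circ}$ on which $\min_i|\ell_i|\ge3$. Consider the points
$\sqrt t\,v+w$, where $v\in\mathcal B$, $w\perp K_{S_\circ}$ and $|w|\le1$. They
form a set of volume $ct^{(\dim K_{S_\circ})/2}$. Since $S_\circ\subseteq R$, we
have $V\le C$ on this set. So $f_t\ge c$ there for large $t$, and also
$\pi(\theta)\ge ct^{-\alpha(S_\circ)}$. Hence $\|f_t\|^2\ge ct^{-\kappa_\circ}$.

\medskip\noindent\emph{Integrals over $A_t$.}
If $\theta\in A_t$, then \eqref{eq:notF} shows that $S_z(\theta)\in\cF$ for
$0<z<L-2\log C_0$. Moreover, $S_z(\theta)\not\subseteq R$ when
$e^z<\max_{j\notin R}s_j(\theta)$. Put $\tilde V=(1+s_*)\min\{V,t\}$, and note
that $V\le C(1+s_*)\max\{1,\max_{j\notin R}s_j\}$. Integrating \eqref{eq:margin}
over $z$, and using $2\log(1+s_*)\le s_*/4+C$, we find that
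\[
H\ge\kappa_\circ L+\gamma\log\tilde V+s_*/4-C\qquad\text{on }A_t .
\]
For fixed $b\in(0,1)$, Lemma~\ref{lem:tail} then gives
$\Ex[e^{b(H-\kappa_\circ L)}\one_{A_t}]\le CL^{r+1}t^{-\kappa_\circ}$. Taking
$b=1/2$ and $b=\xi/\gamma$, we obtain
\begin{equation}\label{eq:moments}
\Ex[(1+s_*)\one_{A_t}]\le CL^{r+1}t^{-\kappa_\circ},\qquad
\Ex[\tilde V^\xi\one_{A_t}]\le CL^{r+1}t^{-\kappa_\circ}\quad(0<\xi<\gamma).
\end{equation}

\medskip\noindent\emph{The effect of one update.}
Draw $(\theta,\lambda)$ from $\pi$, and obtain $\theta'$ by updating block $k$.
The pair $(\theta,\theta')$ is exchangeable, so
$\|f_t-P_kf_t\|^2=\Ex[(f_t(\theta)-f_t(\theta'))_+^2]$. The variables
$\zeta_j=\lambda_js_j(\theta)$ are independent
$\operatorname{Gamma}(\alpha_j,1)$ variables, and they are independent of
$\theta$.

Put $\mathcal E=s_*+\sum_j\lambda_js_j$. Then $\mathcal E(\theta')$ exceeds the
minimum of $\mathcal E$ over $\theta+E_k$ by a
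$\operatorname{Gamma}(\frac12\dim E_k,1)$ variable $\zeta$ that is independent of
$(\theta,\lambda)$. Consequently
\[
\mathcal E(\theta')\le s_*(\theta)+\sum_j\zeta_j+\zeta,\qquad
s_*(\theta')\le\mathcal E(\theta'),\qquad
s_j(\theta')\le s_j(\theta)\,\mathcal E(\theta')/\zeta_j .
\]
It follows that
\begin{equation}\label{eq:Vstep}
V(\theta')\le V(\theta)(1+s_*(\theta))\,\Xi,\qquad
\Xi=\Bigl(1+\zeta+\sum_{j}\zeta_j\Bigr)\Bigl(1+\sum_{j\notin R}\zeta_j^{-1}\Bigr).
\end{equation}
The variable $\Xi\ge1$ is independent of $\theta$, and it has finite moments of
every order below $\min_{j\notin R}\alpha_j$. This minimum is at least $\gamma$.
Indeed, for $j\notin R$ the set $S_\circ\cup\{j\}$ belongs to $\cF$, so
$\kappa_\circ+\gamma\le\kappa(S_\circ\cup\{j\})\le\kappa_\circ+\alpha_j$.

Each $\ell_i$ vanishes on $K_R\cap E_k$. So its restriction to $E_k$ factors
through $L_*$ and the $L_j$ with $j\notin R$, which gives
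$|\ell_i(\theta'-\theta)|^2\le C(V(\theta)+V(\theta'))$. By \eqref{eq:Vstep},
$|h(\theta')-h(\theta)|^2\le CV(1+s_*)\Xi$, where functions without an argument
are evaluated at $\theta$. For nonnegative numbers we have
$ab-a'b'\le b(a-a')_++a(b-b')_+$. Also $1-v^{-\varepsilon}\le\varepsilon\log v$
for $v\ge1$. Therefore
\begin{equation}\label{eq:increment}
(f_t(\theta)-f_t(\theta'))_+^2\le
C\one_{A_t}V^{-2\varepsilon}\min\Bigl\{1,\frac{V(1+s_*)\Xi}t\Bigr\}
+2\varepsilon^2f_t^2\log^2\bigl((1+s_*)\Xi\bigr).
\end{equation}

\medskip\noindent\emph{Conclusion.}
Note that $P_0f_t=f_t$. If $\gamma>0$, then for every $\xi\in(0,\gamma)$ the
right side of \eqref{eq:increment} is at most $C\one_{A_t}(\tilde V\Xi/t)^\xi$.
By \eqref{eq:moments}, $D(f_t)\le CL^{r+1}t^{-\kappa_\circ-\xi}$. Since
$\xi<\gamma$ is arbitrary, this proves the claim.

If $\gamma=0$, use $\min\{1,v\}\le v^{2\varepsilon}$. For large $t$, the first
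term in \eqref{eq:increment} is at most
$C\one_{A_t}t^{-2\varepsilon}(1+s_*)\Xi^{2\varepsilon}$. Its expectation is at
most $CL^{r+1}t^{-\kappa_\circ}e^{-2L^{1/4}}$, by \eqref{eq:moments}. Split the
second term according to whether $s_*\le L^2$. Lemma~\ref{lem:tail} implies that
$\Ex[e^{s_*/4}]<\infty$, so this term has expectation at most
$C\varepsilon^2(\log L)^2\|f_t\|^2+Ce^{-L^2/8}$. Hence
\[
\frac{D(f_t)}{\|f_t\|^2}\le C\Bigl(L^{r+1}e^{-2L^{1/4}}+L^{-3/2}(\log L)^2
+e^{\kappa_\circ L-L^2/8}\Bigr)=o(L^{-5/4}),
\]
as required.\qed

\section{Proof of Lemma~\ref{lem:tv}}

We first show that $P(x,\cdot)$ has a bounded density $g_x$ with respect to
$\pi$. Let $x=(\theta,\lambda)$, and use affine coordinates in which
$\pi(\cdot\mid\lambda)$ is standard normal. A block update then replaces the
orthogonal projection of $\theta$ onto that block by fresh standard normal noise.
Hence $\theta^{(1)}\sim\mathrm N(A\theta,I-AA^T)$, where $A$ is the product of the
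projections onto the orthogonal complements of the blocks. The blocks span
$\RR^d$, so $A$ has operator norm less than one. Write
$\phi(\cdot\,;\mu,\Sigma)$ for a normal density. Bayes' rule gives
\[
\frac{\phi(\theta';A\theta,I-AA^T)}{\phi(\theta';0,I)}
=\frac{\phi(\theta;A^T\theta',I-A^TA)}{\phi(\theta;0,I)},
\]
which is bounded in $\theta'$. So is
$\pi(\theta'\mid\lambda)/\pi(\theta')=\pi(\lambda\mid\theta')/\pi(\lambda)$,
because $s^{\alpha_j}e^{-\lambda_js}$ is bounded on $s\ge0$. The density $g_x$ is
the product of these two ratios.

\medskip\noindent\emph{Part (a).}
Let $F(\theta,\lambda)$ be bounded, and put $f=P_0F$. Then
$\Var_\pi(F)=\Var_\pi(f)+\|F-f\|^2$, $\osc(f)\le\osc(F)$ and $D(f)\le2mD(F)$. So
\[
\Var_\pi(F)\le(2m+1)t\,D(F)+\varepsilon\osc(F)^2 .
\]
We now use a standard comparison for products of projections; see
\cite{bgm,clm}. Apply $P_0,\dots,P_m$ successively, in any order, to obtain
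$F_0=F,F_1,\dots,F_{m+1}$. By Pythagoras' theorem,
$\sum_i\|F_{i-1}-F_i\|^2=\|F\|^2-\|F_{m+1}\|^2$. If $P_k$ is applied at step $i$,
then $\|F-P_kF\|\le\|F-F_i\|$. The triangle and Cauchy--Schwarz inequalities now
give
\[
D(F)\le(m+1)^2\bigl(\Var_\pi(F)-\Var_\pi(PF)\bigr),
\]
and the same bound holds for the adjoint $P^*$.

Put $t'=(2m+1)(m+1)^2t$ and $v_n=\Var_\pi(P^nF)-\varepsilon\osc(F)^2$. Since $P$
does not increase oscillation, $v_{n+1}\le(1-1/t')v_n$. Thus
\[
\Var_\pi(P^nF)\le(e^{-n/t'}+\varepsilon)\osc(F)^2,
\]
and likewise for $P^*$. Finally, with $l=\lfloor n/2\rfloor$,
\[
P^{n+1}(x,A)-\pi(A)=\bigl\langle(P^*)^l(g_x-1),\,
P^{n-l}(\one_A-\pi(A))\bigr\rangle .
\]
Part (a) follows from the Cauchy--Schwarz inequality.

\medskip\noindent\emph{Part (b).}
The next estimate is a form of Gao's union bound for successive projections
\cite{gao,ov}. Write $P^nf$ as the last term of a sequence $f_0=f$,
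$f_i=P_{k_i}f_{i-1}$, in which each projection occurs $n$ times. Each difference
$f_{i-1}-f_i$ is orthogonal to the range of $P_{k_i}$, so
\[
\langle f,f-P^nf\rangle=\sum_i\langle f-P_{k_i}f,\,f_{i-1}-f_i\rangle
\le\sqrt{nD(f)}\,\bigl(\|f\|^2-\|P^nf\|^2\bigr)^{1/2}.
\]
Since $\|f\|^2-\|P^nf\|^2\le2\langle f,f-P^nf\rangle$, we get
$\langle f,f-P^nf\rangle\le2nD(f)$. The stationary chain therefore satisfies
$\Ex[(f(\theta^{(n)})-f(\theta^{(0)}))^2]\le4nD(f)$. It follows that
\[
\Ex_x[f(\theta^{(n+1)})^2]\le2\Ex_x[f(\theta^{(1)})^2]+8(\sup g_x)\,nD(f).
\]
As $0\le f^2\le1$, the left side is at least $\|f\|^2-\Delta_{n+1}(x)$.\qed

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

For $S\subseteq\{1,\dots,r\}$, put $\psi(S)=\alpha_0-\frac12\rank(Z_S)$ and
$\gamma(S)=\min\{1,\psi(S)\}$. Both functions are positive and nonincreasing in
$S$, and $\vartheta$ is the minimum of $\kappa(S)/\gamma(S)$ over split sets. By
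\eqref{eq:kappapart}, $\kappa$ is strictly increasing on the subsets of $\cI$. So
every set is closed, and the obstructions are exactly the split sets.

\medskip\noindent\emph{Lower bound.}
Let $R=\{1,\dots,r\}$, and let $S_\circ$ attain $\vartheta$. Since $\kappa/\gamma$
is strictly increasing, no proper subset of $S_\circ$ is split. No block meets
two factors, so $G_R=\bigoplus_{i=1}^rG_{\{i\}}$. Take
$v\in K_{S_\circ}\setminus G_{S_\circ}$, and let $v_i$ be its part supported on
factor $i$. For $i\in S_\circ$ we have $v_i\notin G_{\{i\}}$. Otherwise $v-v_i$
would belong to $K_{S_\circ\setminus\{i\}}$ but not to
$G_{S_\circ\setminus\{i\}}$.

For each $i\in S_\circ$, we can therefore choose a functional $\ell_i$ that
depends only on $u_i$, vanishes on $G_R$, and has $\ell_i(v)\ne0$. For these
functionals, $\cF$ is the family of supersets of $S_\circ$. By the monotonicity
of $\kappa$ and \eqref{eq:kappapart}, condition \eqref{eq:margin} holds with
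$\gamma=\gamma(S_\circ)$. Now \eqref{eq:lower} gives
$\Delta_n(x)\ge n^{-\vartheta+o(1)}$.

\medskip\noindent\emph{Upper bound.}
Let $L=1+\log t$, and define
\[
\Theta_t'=\Bigl\{\theta:\int_{\{z>0:\,S_z(\theta)\text{ is split}\}}
\gamma(S_z(\theta))\,dz\le\log t\Bigr\}.
\]
Outside $\Theta_t'$ we have $H>\vartheta\log t$, so its complement has
probability at most $CL^{r+1}t^{-\vartheta}$. Keep the sets $U$ and maps $\Phi$ of
Appendix~\ref{app:wpi}. It suffices to prove that
\begin{equation}\label{eq:move2}
\|(f-f\circ\Phi)\one_{U\cap\Theta_t'}\|^2\le CtL^{r+2}D(f).
\end{equation}
Indeed, the argument for \eqref{eq:absorb} then gives
\[
\Var_\pi(f)\le CtL^{r+2}D(f)+CL^{r+1}t^{-\vartheta}\osc(f)^2,
\]
and Lemma~\ref{lem:tv}(a) with $t=n/(\log n)^{r+4}$ gives
$\Delta_n(x)\le n^{-\vartheta+o(1)}$.

Cases 1 and 2 of Appendix~\ref{app:wpi} already satisfy \eqref{eq:move2}, and
Case 3(a) does not occur. In Case 3(b) with $G_R=K_R$, alternative (ii) holds on
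all of $U$ with $R'=R$ and $t=1$. So consider Case 3(b) with $R$ split. Recall
that $\beta$ is bounded on $U$, that $\sigma=\min_{i\in R}s_i(\theta)$ exceeds
$s_0(\theta)$, and that $|\Pi\theta|^2\le C\sigma$. We join the identity to
$\Phi$ in three stages. The first enlarges the residual $y-W\theta$, the second
contracts along $K_R$, and the third restores the residual.

Put $\bar l=\lceil\log(\sigma/s_0(\theta))\rceil$ and
\[
T_l=\{i\ge1:s_i(\theta)>e^{l-1}s_0(\theta)\},\qquad1\le l\le\bar l .
\]
These sets decrease with $l$ and contain $R$. If $l<\bar l$ and
$l-1\le z-\log s_0(\theta)<l$, then $R\subseteq S_z(\theta)\subseteq T_l$. So
$S_z(\theta)$ is split and $\gamma(S_z(\theta))\ge\gamma(T_l)$. Since
$s_0\ge b_0>0$, it follows that $\sum_{l\le\bar l}\gamma(T_l)\le\log t+C$ on
$U\cap\Theta_t'$. In particular, $\bar l\le CL$. We can thus divide
$U\cap\Theta_t'$ into at most $CL^r$ pieces, on each of which the sequence
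$(T_1,\dots,T_{\bar l})$ is constant.

Fix one piece. The indices $l$ with $\psi(T_l)<1$ form an initial segment
$\{1,\dots,l_*\}$, possibly empty. Put
$A_*=\exp\{\sum_{l\le l_*}\psi(T_l)\}$. The previous bound says that
\begin{equation}\label{eq:budget}
A_*\,e^{\bar l-l_*}\le Ct .
\end{equation}
Choose columns $z_b$ of $Z$ that form a basis of its column space and that
include $\rank(Z_{T_l})$ columns of $Z_{T_l}$ for each $l$. Let $e_b\in\RR^d$ be
the coordinate vector of the coefficient of $z_b$. Define linear functionals
$\xi_b$ by $Zu=\sum_b\xi_b(\theta)z_b$. They vanish on $K_R$, and
$\xi_b(\theta)^2\le Cs_0(\theta)$ on $U$. Let $l_b$ be the number of sets $T_l$
that contain the factor of column $b$, and define
\[
\Lambda_l\theta=\theta+\sum_b\bigl(e^{\min\{l,l_b\}/2}-1\bigr)\xi_b(\theta)e_b,
\qquad0\le l\le l_* .
\]
The map $\Lambda_l$ multiplies each $\xi_b$ by $e^{\min\{l,l_b\}/2}$ and fixes
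every vector on which all the $\xi_b$ vanish. So the inverses $\Lambda_l^{-1}$
are uniformly bounded, and
\[
\det\Lambda_l=\exp\Bigl\{\tfrac12\sum_{l'\le l}\rank(Z_{T_{l'}})\Bigr\}.
\]
If column $b$ belongs to factor $i$ and $l_b\ge1$, then
$e^{l_b}s_0(\theta)\le e\,s_i(\theta)$. For $\rho\in[1/M,1]$, the map
$\Lambda_l\Phi_\rho=\Lambda_l+(\rho-1)\Pi$ therefore leaves $s_*$ unchanged and
has weights $(Ce^l,C,\dots,C)$. Its cost is at most
$C\exp\{\sum_{l'\le l}\psi(T_{l'})\}\le CA_*$.

In the first stage we pass from $\Lambda_0=\id$ to $\Lambda_{l_*}$. To go from
$\Lambda_{l-1}$ to $\Lambda_l$, change one multiplier at a time. Each step is in a
coordinate direction $e_b$, and hence in one block. The maps involved, including
both ends, have weights $(Ce^l,C,\dots,C)$ and cost at most $CA_*$. The third
stage passes from $\Lambda_{l_*}\Phi$ to $\Phi$ in the same way. Together these
two stages use at most $CL$ steps.

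In the second stage we use the maps $\Lambda_{l_*}+\Psi_{i,k}-\id$, which lead
from $\Lambda_{l_*}$ to $\Lambda_{l_*}\Phi$. Here $\Psi_{i,k}$ is given by
\eqref{eq:chain}, with $\rho=1/M$, with $Q_k$ the coordinate projection onto
block $k$, and with $n=\lceil C_2e^{(\bar l-l_*)/2}\rceil$. Each map differs from
$\Lambda_{l_*}\Phi_{\rho_i}$ by a matrix of norm at most $C/n$. The inverse of
$\Lambda_{l_*}\Phi_{\rho_i}$ is uniformly bounded, so for a large constant $C_2$
all the determinants are at least $c\det\Lambda_{l_*}$. The extra displacement
$w$ is supported on the factors in $R$, for which $s_i(\theta)\ge\sigma$, and
\[
|w|^2\le C\sigma/n^2\le Ce^{l_*}s_0(\theta).
\]
So these maps also have weights $(Ce^{l_*},C,\dots,C)$ and cost at most $CA_*$.

Apply Lemma~\ref{lem:step} to every step. By the triangle inequality and
\eqref{eq:budget}, the squared norm of $f-f\circ\Phi$ on the piece is at most
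\[
C(L+n)^2A_*\,D(f)\le CtL^2D(f).
\]
Summing over the pieces proves \eqref{eq:move2}.\qed

\end{document}
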